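\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Reverse-convex programming: enumeration is optimal\\ up to a quasi-polynomial factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case complexity of reverse-convex programming with $n$ variables and $m$ concave constraints is shown to be $\binom{m}{n}$ convex subproblems, up to a factor $\exp(O(\log^5 m))$, for all $m>n$. The upper bound is attained by active-set enumeration, which is made valid without regularity, smoothness, or any constraint qualification. The lower bound holds for all randomized algorithms that access the constraints through such subproblems. It rests on a construction of $m$ open convex sets in $\R^n$ whose complement consists of $\binom{m}{n}\exp(-O(\log^5 m))$ points in convex position, which also closes an exponential gap between bounds of Lawrence and Morris. For explicitly given piecewise-linear constraints, the exponent of enumeration cannot be improved unless the Strong Exponential Time Hypothesis fails.
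\end{abstract}

\section{Introduction}

The subject of this paper is the reverse-convex programming (RCP) problem
\begin{equation}\label{eq:rcp}
\begin{array}{rl}
\mathop{\rm minimize}\limits_{x\in\R^n} & c^Tx\\
\text{subject to} & g_i(x)\le 0,\quad i=1,\dots,m,
\end{array}
\end{equation}
in which every $g_i:\R^n\to\R$ is concave and $m>n\ge1$. Linear equality constraints are taken to have been eliminated. The feasible set, denoted by $\X$, is the complement of a union of $m$ open convex sets.

\begin{definition}[Reverse problems]
The \emph{reverse problem} of an index set $I\subseteq\{1,\dots,m\}$ is the convex problem
\begin{equation}\label{eq:rev}
\begin{array}{rl}
\mathop{\rm maximize}\limits_{x\in\R^n} & c^Tx\\
\text{subject to} & g_i(x)\ge 0,\quad i\in I.
\end{array}
\end{equation}
\end{definition}

For a strictly concave cost, Ueing \cite{Ueing} found a global minimum by solving the reverse problems of the $\binom mn$ possible active sets. Hillestad and Jacobsen \cite{HJ} noted that this can fail without strict concavity, and proved that the convex hull of a bounded $\X$ is a polytope (see also \cite{LS}). Bunin \cite{Bunin} turned the enumeration into a general approach to global optimization, whose cost is governed by $\binom mn$ and not by a partition of the variable space. Two questions arise from that work. The first, raised there explicitly, is whether enumeration can be trusted without the assumptions of ``RCP regularity'' and linearly independent active gradients. The second lies behind its many fathoming rules: how much of the binomial coefficient can be avoided, by fathoming or by any other means?

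There are reasons to expect exponential savings. By the upper bound theorem \cite{McMullen}, a polytope with $m$ facets has $O(1.62^m)$ vertices in any dimension, so that in concave minimization over a polytope only an exponentially small share of the $2^m$ index sets can matter. Boolean formulas with $m$ clauses, a discrete counterpart of (\ref{eq:rcp}), can be decided in about $1.24^m$ steps \cite{Hirsch}. It is true that $\X$ may have as many as $\sum_{i\le n}\binom mi$ components, as happens when thin slabs are removed from $\R^n$ \cite{Kovalev}, but feasible points of such instances are found everywhere. To hide a solution, one needs many candidate points and nothing else. Lawrence and Morris \cite{LM} studied the largest finite set that is the complement of $m$ open convex sets in $\R^n$, and showed that its size $N(m,n)$ satisfies
\begin{equation}\label{eq:LM}
\left(\lfloor m/n\rfloor-1\right)^n\;\le\; N(m,n)\;\le\;\binom{m-1}{n}.
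\end{equation}
These bounds, which are also the ones recorded in the recent study of Keller and Perles \cite{KP}, are exponentially far apart when $m$ is proportional to $n$.

The main result of the present paper is that the upper bound is essentially the truth. For all $m>n$, there is a problem (\ref{eq:rcp}) whose feasible set is finite, is in convex position, and has at least
\[
\binom mn \exp\left(-O(\log^5 m)\right)
\]
points. Its algorithmic meaning may be summarized as follows:
\begin{quote}
\emph{Every bounded RCP problem can be solved with $\binom mn$ convex subproblems, and in the worst case no method saves more than a quasi-polynomial factor in their number.}
\end{quote}

The first half of this statement is proven in Section~\ref{sec:upper}, by adding a tie-breaking rule to the argument of \cite{Ueing,HJ,Bunin}. Section~\ref{sec:constr} contains the construction and is the core of the paper. Section~\ref{sec:opt} derives the lower bounds, which are unconditional in the oracle model and conditional on a standard hypothesis in the Turing model. Examples, including the exact orders of growth in fixed dimension, are given in Section~\ref{sec:ex}, and the remaining questions in Section~\ref{sec:end}.

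The following conventions are used:
\begin{itemize}
\item Logarithms are natural and $\#$ denotes cardinality. In Section~\ref{sec:constr}, the constants implied by $O(\cdot)$ are absolute. The space $\R^0$ is a single point.
\item A function is \emph{polyhedral} if it is a minimum of finitely many affine functions with rational coefficients. Such functions are concave, and the class is closed under sums, minima, positive rational multiples, and rational affine substitutions.
\item A finite set $W$ is \emph{in convex position} if all its points are vertices of $\conv W$. For $w\in W$, the symbol $\tau_w$ then denotes an affine function that vanishes at $w$ and is positive on the rest of $\conv W$. It is chosen rational when $W$ is.
\item An \emph{$(m,n)$-system} is a list of $m$ constraints $g_i\le0$ on $\R^n$ with polyhedral $g_i$. Its feasible set is a finite union of rational polyhedra. The system is \emph{discrete} if this set is nonempty, finite, and in convex position. The constraint $-1\le0$ is called \emph{trivial}.
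\end{itemize}

\section{Enumeration without Regularity}\label{sec:upper}

For $v\in\X$, let $a_i$ be any supergradient of $g_i$ at $v$. Concavity gives
\[
\Pi_v:=\{x: g_i(v)+a_i^T(x-v)\le0,\ i=1,\dots,m\}\subseteq\X,
\]
as well as the implication
\begin{equation}\label{eq:super}
g_i(v)=0,\quad g_i(x)\ge0\qquad\Longrightarrow\qquad a_i^T(x-v)\ge0 .
\end{equation}
Nothing beyond these two facts about the $g_i$ is needed in this section.

\begin{theorem}[Least-norm rule]\label{thm:enum}
Let the set of global minima of (\ref{eq:rcp}) be nonempty and bounded, and let $x^*$ be a global minimum of largest Euclidean norm. Then there is a set $I$ of $n$ constraints, all active at $x^*$, such that $x^*$ is the optimal solution of (\ref{eq:rev}) of least norm.
\end{theorem}

\begin{proof}
The cone of feasible directions of $\Pi_{x^*}$ at $x^*$ is generated by finitely many nonzero vectors $r$, all with $c^Tr\ge0$. If $c^Tr=0$, then $x^*+tr$ is a global minimum for small $t>0$, and the choice of $x^*$ forces $x^{*T}r<0$. Hence $(c-\mu x^*)^Tr>0$ for all generators and all small $\mu>0$. So $x^*$ is the unique minimizer of $(c-\mu x^*)^Tx$ on $\Pi_{x^*}$. In particular it is a vertex, and at least $n$ constraints are active there.

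By linear programming duality and Carath\'eodory's theorem, $-(c-\mu x^*)$ is a nonnegative combination of the $a_i$ over some set $I$ of $n$ active constraints. One and the same $I$ serves for a sequence $\mu\downarrow0$. If $x$ is feasible for (\ref{eq:rev}), then (\ref{eq:super}) yields
\[
c^T(x-x^*)\le\mu\, x^{*T}(x-x^*)
\]
along this sequence. Thus $c^Tx\le c^Tx^*$. In the case of equality $x^{*T}(x-x^*)\ge0$, and so $\|x\|^2\ge\|x^*\|^2+\|x-x^*\|^2$.
\end{proof}

A global minimum is therefore found by computing the least-norm solutions of the $\binom mn$ reverse problems and keeping the best feasible one. A similar argument bounds the number of vertices of the polytope of Hillestad and Jacobsen. The first of the two bounds below is the usual count of active sets, and the second is smaller when $m>3n$.

\begin{theorem}[Vertices of the convex hull]\label{thm:hull}
If $\X$ is bounded, then $\conv\X$ has at most $\min\left\{\binom mn,\,2\binom m{n-1}\right\}$ extreme points.
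\end{theorem}

\begin{proof}
Exposed points are dense among extreme points \cite[Theorem 18.6]{Rock}, so it suffices to bound an arbitrary finite set $E$ of exposed points. Each $v\in E$ is the unique maximizer of some $p^Tx$ on $\X$, and hence on $\Pi_v$. Therefore $p=\sum_{i\in I}\lambda_ia_i$ with $\lambda_i\ge0$, where $I$ consists of $n$ active constraints whose $a_i$ form a basis. After a small change of $p$, all $\lambda_i$ are positive and still $p^T(w-v)<0$ for $w\in E\setminus\{v\}$. By (\ref{eq:super}), the constraints of $I$ cannot all be active at another point of $E$. This gives the first bound.

Now fix a vector $e\ne0$, the same for all $v$, and write $e=\sum_{i\in I}\mu_ia_i$. Choose a sign $\sigma$ for which $\rho:=\max_{i\in I}\sigma\mu_i/\lambda_i$ is positive, and obtain $J$ from $I$ by deleting an index that attains the maximum. Then $\sigma e=\rho p-\sum_{i\in J}\nu_ia_i$ with $\nu_i\ge0$. By (\ref{eq:super}), $v$ is the unique maximizer of $\sigma e^Tx$ among the points of $E$ at which all of $J$ is active. So $(J,\sigma)$ determines $v$.
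\end{proof}

\section{RCP Problems with Nearly $\binom mn$ Isolated Solutions}\label{sec:constr}

The construction has three steps.
\begin{enumerate}[(i)]
\item The feasible set is confined to the $j$-dimensional faces of a polytope, and a tiny copy of a $j$-dimensional system is placed inside each face. One family of concave functions serves all the copies. With suitable polytopes, recursion produces nearly the right number of points.
\item Unwanted feasible points survive near the boundaries of the faces. Additional constraints remove them, but so many are required that the gain would be lost. However, these constraints can be made almost zero at all the wanted points. They will be called \emph{soft}.
\item A soft constraint need not be counted, since it can be added to a constraint of a second, larger system in other variables. Systems of geometrically growing size are chained in this way.
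\end{enumerate}

\subsection{Two Families of Polytopes}

\begin{definition}[Selectors]
Let $0\le j<d$. A \emph{selector of type $(q,d,j,f,T)$} consists of
\begin{enumerate}[(a)]
\item a polytope $P\subset\R^d$ given by $q$ rational linear inequalities, some $d+1$ of which already define a bounded set,
\item $T$ distinct $j$-dimensional faces $F$ of $P$, each with a point $u_F$ in its relative interior,
\item closed convex sets $C_1,\dots,C_f$ that contain none of the $u_F$ and whose union contains the relative boundaries of these faces.
\end{enumerate}
\end{definition}

The first selector, intended for $n\le m/2$, is the dual of the classical cyclic polytope \cite{Gale}.

\begin{lemma}[Cyclic selector]\label{lem:cyc}
Let $d\ge2$, $s=\lfloor d/2\rfloor$, and $q\ge d+1$. There is a selector of type $\left(q,d,d-s,q+1,\binom qs\right)$.
\end{lemma}

\begin{proof}
Identify $\R^d$ with the affine space of univariate polynomials $p$ of degree at most $d$ that satisfy $p(1)+\dots+p(d+1)=1$. Define $P$ by $p(i)\ge0$, $i=1,\dots,q$. The first $d+1$ inequalities define a simplex. For an $s$-element set $I\subset\{1,\dots,q\}$, let $u_I$ be the normalized positive multiple of $\prod_{i\in I}(t-i)^2$. It vanishes exactly on $I$. The faces $F_I=\{p\in P:p(i)=0,\ i\in I\}$ are therefore distinct, have dimension $d-s$, and contain $u_I$ in their relative interiors.

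Take the $q+1$ sets $\{p:p(a+\frac12)\le0\}$, $a=0,\dots,q$. None contains any $u_I$. A polynomial on the relative boundary of $F_I$ vanishes at $s+1$ of the nodes $i$. If it lay in none of the sets, it would have at least two roots, counted with multiplicity, in each of the corresponding intervals $(i-\frac12,i+\frac12)$. This is impossible, as $2s+2>d$.
\end{proof}

For $n>m/2$ the simplex is used. Here it is essential that $f$ be nearly linear in $j$, however large $d$ may be. The rounding in the next proof is Babai's nearest-plane procedure \cite{Babai}.

\begin{lemma}[Simplex selector]\label{lem:simplex}
For $0\le j<d$, there is a selector of type $(d+1,d,j,f,T)$ with $T\ge\frac12\binom{d+1}{j+1}$ and $f=O(j\log^2(j+2))$.
\end{lemma}

\begin{proof}
Let $P=\{x\in\R^{d+1}:x\ge0,\ \sum_a x_a=j+1\}$, regarded as a subset of its affine hull. For $j=0$, take all the vertices and $f=0$. Let $j\ge1$, put $L=\log(j+2)$, and let $A$ be a $j\times(d+1)$ matrix with independent standard normal entries. The main step is the following claim: there is a fixed set $\Gamma\subset\R$ of size $O(L^{3/2})$ such that each $j$-face, with probability at least $0.7$, has a relative interior point $u$ with $Au\in\Gamma^j$.

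Fix a face, with support $S$ of size $j+1$ and center $\mathbf 1_S$. Let $E$ be the $j$-dimensional space of vectors supported on $S$ with coordinate sum zero. The vector $r=A\mathbf 1_S$ has independent $N(0,j+1)$ entries and is independent of the projections of the rows of $A$ onto $E$. The Gram--Schmidt process writes the $i$th projected row as $\sum_{l\le i}B_{il}v_l$. By the Bartlett decomposition \cite[Section 3.2]{Muirhead}, $(v_1,\dots,v_j)$ is a uniformly random orthonormal basis of $E$, independent of $B$, and the entries of $B$ are independent, with $B_{ii}^2\sim\chi^2_{j-i+1}$ and $B_{il}\sim N(0,1)$ for $l<i$.

For a spacing $\sigma>0$ to be fixed below, define $y_1,\dots,y_j$ successively. Put $\xi_i=r_i+\sum_{l<i}B_{il}y_l$, let $z_i$ be the multiple of $\sigma$ nearest to $\xi_i$, and set $y_i=(z_i-\xi_i)/B_{ii}$. Then $e=\sum_l y_lv_l\in E$ satisfies $A(\mathbf 1_S+e)=z$. For suitable absolute constants $K_1,K_2,K_3\ge1$, each of the following events has probability at least $0.9$.
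\begin{enumerate}[(a)]
\item $\|y\|\le K_1\sigma\sqrt L$. Indeed, $\|y\|^2\le\sigma^2\sum_iB_{ii}^{-2}$. The reciprocal of a $\chi^2_\nu$ variable has mean $1/(\nu-2)$ for $\nu\ge3$, so Markov's inequality applies to the sum of these terms. The terms with $\nu\le2$ are bounded by a constant with probability as close to one as desired.
\item $\|e\|_\infty\le K_2\|y\|\sqrt{L/j}$. Given $r$ and $B$, the vector $e$ is uniform on the sphere of radius $\|y\|$ in $E$. Each of its $j+1$ coordinates in $S$ thus exceeds $t\|y\|$ in absolute value with probability at most $2\exp(-jt^2/2)$ \cite[Lemma 2.2]{Ball}.
\item $|\xi_i|\le K_3\sqrt{L(j+1+\|y\|^2)}$ for all $i$. The first $i-1$ rows of $r$ and $B$ determine $y_1,\dots,y_{i-1}$. Given these rows, $\xi_i$ is a centered normal variable of variance $j+1+\sum_{l<i}y_l^2$, and a union bound applies.
\end{enumerate}
Set $\sigma=\sqrt j/(2K_1K_2L)$. When all three events occur, $\|e\|_\infty\le\frac12$, so that $u=\mathbf 1_S+e$ lies in the relative interior of the face. Moreover $\|y\|^2=\|e\|^2\le j+1$, and hence $\|z\|_\infty\le K_4\sqrt{jL}$ for an absolute constant $K_4$. The claim follows with $\Gamma=\sigma\mathbb Z\cap[-K_4\sqrt{jL},K_4\sqrt{jL}]$.

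The affine hull of $j$ independent normal points in $\R^j$ almost surely misses any given point. So, almost surely, the images under $A$ of the faces of dimension less than $j$ miss $\Gamma^j$. Fix an $A$ with this property for which at least half of the $j$-faces have a point $u$ as in the claim, and select these faces and points. By compactness, the images of the lower-dimensional faces keep some $\ell_\infty$-distance $\gamma>0$ from $\Gamma^j$. The set $\{t\in\R:\dist(t,\Gamma)\ge\gamma\}$ is a union of at most $\#\Gamma+1$ closed intervals $J$. The sets $\{x:(Ax)_i\in J\}$, $i=1,\dots,j$, are as required.
\end{proof}

\subsection{Blocks and Soft Constraints}

\begin{definition}[Blocks]
A \emph{block of type $(m,d,f,T)$ and tolerance $\epsilon$} consists of an $(m,d)$-system, whose constraints are called \emph{hard}, a set $W$ of $T$ feasible points in convex position, and $f$ \emph{soft} polyhedral functions $\psi_1,\dots,\psi_f$ on $\R^d$, such that
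\begin{enumerate}[(a)]
\item $|\psi_a|\le\epsilon$ on $W$ for every $a$,
\item every feasible point $x\notin W$ has $\psi_a(x)\ge1$ for some $a$,
\item if $d\ge1$, some $d+1$ hard constraints define a bounded set.
\end{enumerate}
A type is \emph{realizable} if it occurs with every tolerance $\epsilon>0$.
\end{definition}

The space $\R^0$ without constraints realizes the type $(0,0,0,1)$.

\begin{lemma}[Substitution into faces]\label{lem:subst}
If $(m,j,f,T)$ is realizable and there is a selector of type $(q,d,j,f',T')$, then $(m+q+1,\,d,\,f+f',\,TT')$ is realizable.
\end{lemma}

\begin{proof}
Let $0<\epsilon\le1$, and take a block $(g_i,\psi_i,W)$ in $\R^j$ with tolerance $\epsilon$. Below, $F$ ranges over the selected faces. Since the $C_a$ are closed, the points $u_F$ may be assumed rational. Choose rational affine functions $\eta_F$ and $\lambda_{a,F}$ with
\[
\eta_F=0\text{ on }F,\qquad \eta_F>0\text{ on }P\setminus F,\qquad \lambda_{a,F}(u_F)=0,\qquad \lambda_{a,F}>1\text{ on }C_a\cap P .
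\]
The latter exist by strict separation. Define the open sets $O_a$ and the \emph{core} $F^\circ$ by
\[
O_a=\{x:\lambda_{a,F}(x)>1\text{ for all }F\},\qquad F^\circ=F\setminus\textstyle\bigcup_aO_a .
\]
As $O_a\supseteq C_a\cap P$, the core is a compact subset of the relative interior of $F$. It is therefore disjoint from every other $j$-face $F'$, and $\eta_{F'}$ has a positive lower bound on it.

This allows any polyhedral functions $\phi_F$, one for each face, to be \emph{glued} into the single polyhedral function $\hat\phi=\min_F(\phi_F+M\eta_F)$. For a large enough integer $M$,
\begin{equation}\label{eq:glue}
\hat\phi=\phi_F\ \text{ on each }F^\circ,\qquad\qquad \hat\phi\ge\min_F\phi_F\ \text{ on }P .
\end{equation}

The set $N_F=\{x\in F:|\lambda_{a,F}(x)|\le\epsilon\text{ for all }a\}$ is contained in $F^\circ$ and is a neighborhood of $u_F$ in the affine hull of $F$. Choose a rational affine map $\pi_F:\R^d\to\R^j$ that is bijective on this affine hull and expands it so much that $W\subseteq\pi_F(N_F)$. Let $W_F\subseteq N_F$ be the corresponding copy of $W$. The new block is the following.
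\begin{itemize}
\item The hard constraints are the $q$ inequalities of $P$, the constraint $\min_F\eta_F\le0$, and the $m$ constraints $\hat g_i\le0$, where $\hat g_i$ is glued from the $g_i\circ\pi_F$.
\item The soft functions are the $f$ functions $\hat\psi_i$ glued from the $\psi_i\circ\pi_F$, and the $f'$ functions $\hat\lambda_a$ glued from the $\lambda_{a,F}$.
\item The point set is $W'=\bigcup_FW_F$.
\end{itemize}
Since $W'\cap F=W_F$, the set $W'$ has $TT'$ points, and each $\conv W_F$ is a face of $\conv W'$. So $W'$ is in convex position. By (\ref{eq:glue}) and $W_F\subseteq N_F$, it is feasible and satisfies (a). Property (c) is inherited from $P$.

To check (b), let $x\notin W'$ satisfy the hard constraints. Then $x$ lies in a selected face $F$. If $x\notin F^\circ$, then $x\in O_a$ for some $a$, and $\hat\lambda_a(x)>1$ by (\ref{eq:glue}). If $x\in F^\circ$, then $\pi_F(x)$ is feasible for the old block and is not in $W$, so that $\hat\psi_i(x)=\psi_i(\pi_F(x))\ge1$ for some $i$.
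\end{proof}

A system is said to have $r$ \emph{spare} constraints if some $r$ constraints can be deleted simultaneously with the feasible set remaining bounded. In the next lemma, the number $f$ does not enter the count of constraints.

\begin{lemma}[Absorption of soft constraints]\label{lem:absorb}
Suppose that a discrete $(m_0,n_0)$-system has $T_0$ feasible points and $r$ spare constraints, and that $(m,d,f,T)$ is realizable with $d\ge1$ and $f\le r$. Then there is a discrete $(m_0+m+1,\,n_0+d)$-system with at least $T_0T$ feasible points and with $r+m-d$ spare constraints.
\end{lemma}

\begin{proof}
Write the given system as $g_i(y)\le0$, with feasible set $W_0$ and with the first $r$ constraints spare. The other constraints define a compact set $Y$. Choose a rational $\mu>0$ with $g_1,\dots,g_f\ge-\mu$ on $Y$. Choose disjoint open neighborhoods $U_w$ of the points $w\in W_0$ so that $\tau_w>0$ on $U_{w'}$ whenever $w'\ne w$. By compactness there is a $\delta>0$ with
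\[
Y_\delta:=\{y\in Y:g_i(y)\le\delta,\ i=1,\dots,r\}\subseteq\textstyle\bigcup_wU_w .
\]
If $Z$ is compact and $W_0\subseteq Z\subseteq Y_\delta$, then all minimizers of $\tau_w$ on $Z$ lie in $U_w$. Consequently $\conv Z$ has at least $T_0$ extreme points.

Only now is the block $(\psi_a,W)$ chosen, in new variables $x\in\R^d$ and with a rational tolerance $\epsilon\le\min\{\frac12,\frac{\delta}{8\mu}\}$. Impose its hard constraints on $x$, keep $g_i(y)\le0$ for $i>f$, and replace the first $f$ constraints on $y$ by
\begin{equation}\label{eq:merge}
g_a(y)+4\mu\,(\psi_a(x)-\epsilon)\le0,\qquad a=1,\dots,f .
\end{equation}
Let $(x,y)$ be feasible. Then $y\in Y$. If $x\notin W$, some $\psi_a(x)$ is at least $1$ and the left side of (\ref{eq:merge}) is at least $-\mu+2\mu>0$. Hence $x\in W$. For $x\in W$, the term added to $g_a$ lies in $[-\delta,0]$, so the set $Z_x$ of $y$ with $(x,y)$ feasible satisfies $W_0\subseteq Z_x\subseteq Y_\delta$.

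The feasible set is thus a bounded finite union of rational polyhedra, and its convex hull is a rational polytope. As $W$ is in convex position, each $\{x\}\times\conv Z_x$ is a face of this polytope, which therefore has at least $T_0T$ vertices $v$. One more constraint, $\min_v\tau_v\le0$, leaves exactly these vertices feasible. Finally, boundedness is ensured by the $m_0-r$ constraints of $Y$ and by $d+1$ hard constraints of the block. The remaining $r+m-d$ constraints are spare.
\end{proof}

\subsection{Assembling the Blocks}

It remains to choose the parameters. Fix $m>n\ge1$ and put
\[
k=m-n,\qquad \ell=\min\{n,k\},\qquad \alpha=n/\ell,\qquad \beta=k/\ell ,
\]
so that $\min\{\alpha,\beta\}=1$. Let $\Lambda=6$ if $n\le k$. If $n>k$, let $\Lambda=K_0\log^2m$, with the absolute constant $K_0\ge6$ so large that $f\le\Lambda j$ in Lemma~\ref{lem:simplex} whenever $d\le n$. The function
\[
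\Phi(s,t)=(s+t)\log(s+t)-s\log s-t\log t
\]
is nondecreasing in each argument and homogeneous of degree one. For positive integers it satisfies the standard estimate $\Phi(s,t)-\log(s+t+1)\le\log\binom{s+t}{s}\le\Phi(s,t)$. Also,
\[
h:=\Phi(\alpha,\beta)=\Phi(n,k)/\ell\le1+\log m .
\]

\begin{lemma}[Blocks with prescribed proportions]\label{lem:block}
For each integer $1\le b\le n$, there is a realizable type $(m_b,b,f,T)$ with
\[
\frac kn\,b\le m_b-b\le\frac kn\,b+O(\beta\log m),\qquad f\le\Lambda\frac kn\,b,\qquad \log T\ge\frac bn\,\Phi(n,k)-O(\log^2m).
\]
\end{lemma}

\begin{proof}
To each dimension $1\le d\le n$ assign an integer $z\ge0$ and a selector of type $(q,d,j,f',T')$ as follows.
\begin{enumerate}[(a)]
\item If $n\le k$ and $d\ge2$, let $z=\lfloor d/2\rfloor$ and use Lemma~\ref{lem:cyc} with $q=z+\lceil\beta z\rceil+2$.
\item If $n>k$ and $d\ge\alpha$, let $z=\lfloor (d+1)/(1+\alpha)\rfloor$ and use Lemma~\ref{lem:simplex} with $j=z-1$.
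\item Otherwise $d\le\alpha$. Let $z=0$ and use Lemma~\ref{lem:simplex} with $j=0$.
\end{enumerate}
In every case $j\le 2d/3$ and $q\le m+3$, and with $s=d-j$ one has
\begin{equation}\label{eq:level}
\alpha z\le s\le\alpha(z+2),\qquad \beta z\le q-s\le\beta(z+3),\qquad f'\le\Lambda\beta z,\qquad T'\ge\frac12\binom qs .
\end{equation}
In particular, $\log T'\ge\Phi(\alpha z,\beta z)-O(\log m)=hz-O(\log m)$.

Starting from $d=b$ and passing repeatedly from $d$ to $j$, one reaches dimension zero after $t=O(\log m)$ levels. Apply Lemma~\ref{lem:subst} to these levels in reverse order, beginning with the type $(0,0,0,1)$. The numbers $s$ add up to $b$, so the sum $Z$ of the numbers $z$ satisfies $b/\alpha-2t\le Z\le b/\alpha$. By (\ref{eq:level}), the resulting type has
\[
m_b-b=\sum(q-s+1)\le\beta(Z+4t),\qquad f\le\Lambda\beta Z,\qquad\log T\ge hZ-O(t\log m).
\]
Since $\beta/\alpha=k/n$ and $h/\alpha=\Phi(n,k)/n$, all the assertions follow except the lower bound on $m_b-b$. That one is obtained by adding trivial constraints if necessary.
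\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For all $m>n\ge1$, there is a discrete $(m,n)$-system with at least
\[
\binom mn\exp\left(-O(\log^5m)\right)
\]
feasible points. If $n\le m/2$, the exponent $5$ may be replaced by $3$.
\end{theorem}

\begin{proof}
It will be shown that the logarithm of the loss is $O(\Lambda\log^3m)$.

Let $1\le n'\le n$. Begin in $\R^0$ with $\lceil\Lambda k/n\rceil$ trivial constraints, all of them spare. Attach blocks from Lemma~\ref{lem:block} one at a time by means of Lemma~\ref{lem:absorb}. When the dimension has reached $D$, the system has at least $\frac kn(\Lambda+D)$ spare constraints, and so it can absorb a block of dimension
\[
b=\min\{\,n'-D,\ 1+\lfloor D/\Lambda\rfloor\,\}.
\]
Each step other than the first and the last multiplies $D$ by at least $1+1/\Lambda$. Hence $D=n'$ is reached after $O(\Lambda\log m)$ steps. The result is a discrete $(m',n')$-system with $T$ points, where
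\[
m'-n'+1\le\frac kn\,n'+K\beta\Lambda\log^2m,\qquad \log T\ge\frac{n'}n\,\Phi(n,k)-O(\Lambda\log^3m)
\]
for an absolute constant $K$.

Now take $n'=\lfloor n-K\alpha\Lambda\log^2m\rfloor$ and suppose first that $n'\ge1$. Then $m'-n'+1\le k$. Add $n-n'$ variables, and fix them at zero by requiring that each be nonnegative and that their sum be nonpositive. The number of constraints becomes $m'+n-n'+1\le m$, and trivial constraints raise it to $m$. Because
\[
\frac{n-n'}{n}\,\Phi(n,k)=\frac{n-n'}{\alpha}\,h=O(\Lambda\log^3m)
\]
and $\Phi(n,k)\ge\log\binom mn$, the number of points is as claimed.

If instead $n'\le0$, then $\ell=O(\Lambda\log^2m)$ and $\binom mn\le m^\ell=\exp(O(\Lambda\log^3m))$. A single point, which is defined by $n+1\le m$ linear constraints, then suffices.
\end{proof}

Let $V(m,n)$ be the largest number of vertices of $\conv\X$ over all problems (\ref{eq:rcp}) with bounded $\X$. The sets $\{g_i>0\}$ are open and convex, so Theorem~\ref{thm:main} may be combined with both (\ref{eq:LM}) and Theorem~\ref{thm:hull}.

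\begin{corollary}[Extremal reverse-convex sets]\label{cor:extremal}
For all $m>n\ge1$, both $N(m,n)$ and $V(m,n)$ lie between $\binom mn\exp(-O(\log^5m))$ and $\binom mn$.
\end{corollary}

\section{Optimality of Enumeration}\label{sec:opt}

\subsection{The Number of Convex Subproblems}

In \cite{Bunin}, effort is measured by the number of subproblems solved. The following model charges one unit for each subproblem that involves the $g_i$, and nothing for any other computation.

\begin{definition}[Convex subproblem oracle]
An algorithm is given $m$, $n$, $c$, and a ball containing $\X$. A \emph{query} consists of a compact convex set $\mathcal C$, a vector $e$, an index set $I$, and thresholds $\theta_i$, and asks to
\[
\text{maximize }e^Tx\quad\text{subject to}\quad x\in\mathcal C,\quad g_i(x)\ge\theta_i,\ i\in I .
\]
The oracle either reports infeasibility, or returns the least-norm optimal solution together with the values and superdifferentials of all the $g_i$ at that point. Let $Q(m,n)$ be the least number of queries with which a randomized algorithm can find a global minimum, with probability at least $\frac12$, for every feasible instance.
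\end{definition}

Reverse problems restricted to the ball are queries, and so are the subset problems used for fathoming in \cite{Bunin}. Taking $I=\varnothing$ and a one-point set $\mathcal C$ gives the usual first-order oracle. The next lemma is an adversary argument of the kind standard since \cite{NY}.

\begin{lemma}[Hiding a solution]\label{lem:hide}
Let the feasible set of an $(m,n)$-system be a finite set $W=W_1\cup\dots\cup W_r$, where each $W_s$ is in convex position and the sets $\conv W_s$ are pairwise disjoint. Then $Q(m+r,n)\ge\frac12\#W-1$.
\end{lemma}

\begin{proof}
For $\gamma>0$, define the concave functions $h_s(x)=\gamma-2\dist(x,\conv W_s)$. For $w\in W_s$, take $\tau_w$ with respect to $W_s$, scaled to be $1$-Lipschitz, and let $U_w=\{x:\tau_w(x)\le h_s(x)\}$. If $x\in U_w$ and $p$ is its nearest point in $\conv W_s$, then $\tau_w(p)+\|x-p\|\le\gamma$. So $U_w$ shrinks to $\{w\}$ as $\gamma\to0$. Fix $\gamma$ such that the closed sets $U_w$ are pairwise disjoint and $h_s<0$ on $W\setminus W_s$.

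Adding the $r$ constraints $h_s\le0$ gives an infeasible \emph{reference instance}. For $w\in W_s$, replacing $h_s$ by $\min\{h_s,\tau_w\}$ gives an instance whose only feasible point is $w$. The replacement does not increase the function, and leaves it unchanged on the open complement of $U_w$. An answer of the oracle for the reference instance is therefore also its answer for instance $w$, unless it is a point of $U_w$.

Give all these instances the same cost and the same ball. Fix the random choices of an algorithm that makes at most $Q$ queries, and follow it on the reference instance for at most $Q$ queries. Its answers meet at most $Q$ of the sets $U_w$. For all other $w$, the algorithm has the same run and the same output. It thus succeeds for at most $Q+1$ values of $w$. Averaging over the random choices gives $Q+1\ge\frac12\#W$.
\end{proof}

\begin{theorem}[Oracle complexity of RCP]\label{thm:oracle}
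For all $m>n\ge1$, with an absolute implied constant,
\[
\binom mn\exp\left(-O(\log^5m)\right)\le Q(m,n)\le\binom mn .
\]
The upper bound is attained by deterministic enumeration.
\end{theorem}

\begin{proof}
The point $x^*$ of Theorem~\ref{thm:enum} remains the least-norm solution when its reverse problem is restricted to the given ball. This proves the upper bound. The lower bound is immediate for $m=n+1$, since $Q\ge1$. For $m\ge n+2$, apply Lemma~\ref{lem:hide} with $r=1$ to the $(m-1,n)$-system of Theorem~\ref{thm:main}, and use $Q\ge1$ and $\binom{m-1}n\ge\frac1m\binom mn$.
\end{proof}

\subsection{Explicitly Given Constraints}

An algorithm that can read the formulas of the $g_i$ is not bound by Theorem~\ref{thm:oracle}. Consider then $(m,n)$-systems given by lists of their affine pieces, so that each constraint is a disjunction of linear inequalities. A reverse problem is now a linear program, and its least-norm solution is found in polynomial time by convex quadratic programming \cite{KTK}. By Theorem~\ref{thm:enum}, bounded instances are solved exactly in time $\binom mn$ times a polynomial in the input length.

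The Strong Exponential Time Hypothesis (SETH) \cite{IP} states that there is no $\eta>0$ such that, for every $\kappa$, the satisfiability of $\kappa$-CNF formulas in $N$ variables can be decided in time $O(2^{(1-\eta)N})$. The sparsification lemma \cite{IPZ} will be used in the following form. For all $\kappa$ and $\eta>0$, there is an integer $\Delta$ such that a $\kappa$-CNF formula can be rewritten, in time $2^{\eta N}$ times a polynomial, as a disjunction of at most $2^{\eta N}$ $\kappa$-CNF formulas in the same variables, each with at most $\Delta N$ clauses.

\begin{theorem}[Optimality in the Turing model]\label{thm:seth}
Assume SETH, and fix $\delta\in(0,1)$ and a rational $\rho\in(0,1)$. No algorithm decides the feasibility of $(m,n)$-systems with $n=\rho m$ and bounded feasible set in time $\binom mn^{1-\delta}$ times a polynomial in the input length. In particular, the base $2$ of the running time $2^m$ cannot be lowered.
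\end{theorem}

\begin{proof}
Let $H$ be the binary entropy of $\rho$, so that $2^{Hm}/(m+1)\le\binom m{\rho m}\le2^{Hm}$. By Theorem~\ref{thm:main}, there are integers $m_0$ and $b\ge(1-\delta/2)Hm_0$ and a discrete $(m_0-1,\rho m_0)$-system whose feasible set $W$ has at least $2^b$ points. Fix this system, together with a surjection $W\to\{0,1\}^b$.

Given a $\kappa$-CNF formula with $N$ variables and at most $\Delta N$ clauses, take $L=\lceil N/b\rceil$ copies of the system in disjoint variables, each encoding up to $b$ Boolean variables. Divide the clauses into $L$ groups of at most $\Delta b$ clauses. A group involves a set $J$ of at most $\kappa\Delta b$ copies, and the product $W^J$ is in convex position. Add for this group the single constraint $\min_w\tau_w\le0$, where $w$ ranges over the points of $W^J$ that satisfy its clauses. If there is no such point, add $1\le0$. On $W^J$, the added constraint holds exactly when the clauses of the group do.

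The resulting system is bounded, and is feasible if and only if the formula is satisfiable. It has $m=Lm_0$ constraints, each with a bounded number of pieces, and $n=\rho m$ variables, and it is built in polynomial time. Moreover,
\[
\binom mn^{1-\delta}\le2^{(1-\delta)Hm_0L}\le2^{(1-\delta/2)bL}=O\left(2^{(1-\delta/2)N}\right).
\]
An algorithm as in the statement, combined with sparsification for $\eta=\delta/4$, would decide $\kappa$-CNF satisfiability in time $2^{(1-\delta/4)N}$ times a polynomial for every $\kappa$. This contradicts SETH. The last assertion is the case $\rho=\frac12$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\noindent{\it Example 1 (Proportional numbers of constraints and variables)}
\medskip

Table~\ref{tab:rates} compares three families of finite feasible sets. The first is the family behind the lower bound in (\ref{eq:LM}). The second consists of the vertex sets of polytopes that attain the upper bound theorem, each isolated by one constraint $\min_w\tau_w\le0$. Up to polynomial factors, such a set has $\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor}$ points. The last column is the best possible by Corollary~\ref{cor:extremal}. Concave constraints can thus create exponentially more extreme points than the same number of linear ones.

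\begin{table}[h]
\centering
\caption{Sizes of finite feasible sets, up to subexponential factors.}\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\hline
 & Bound (\ref{eq:LM}) & Polytopes & Theorem~\ref{thm:main}\\
\hline
$m=2n$ & $1$ & $(2.59\ldots)^n$ & $4^n$\\
$m=4n$ & $3^n$ & $(4.20\ldots)^n$ & $(9.48\ldots)^n$\\
best $n$ for given $m$ & $(1.31\ldots)^m$ & $(1.61\ldots)^m$ & $2^m$\\
\hline
\end{tabular}
\end{table}

\medskip
\noindent{\it Example 2 (Fixed dimension)}
\medskip

Theorem~\ref{thm:main} gives no information when $n$ is fixed, but a perturbed grid then suffices. Put $t_i=i+i^2/(3nq^2)$ for $i=1,\dots,q$. The $q+1$ constraints
\[
t_1-x_a\le0,\qquad x_a-t_q\le0,\qquad\min\{x_a-t_i,\ t_{i+1}-x_a\}\le0,\quad i=1,\dots,q-1,
\]
force $x_a\in\{t_1,\dots,t_q\}$. Impose them on all $n$ coordinates, and let $W_s$ be the set of grid points whose indices add up to $s$. There are at most $nq$ such classes, and they lie in the disjoint slabs $s\le\sum_ax_a\le s+\frac13$. The inverse $\varphi$ of $t\mapsto t+t^2/(3nq^2)$ is strictly concave on $[0,\infty)$, and $\sum_a\varphi(x_a)=s$ on $W_s$. So each class is in convex position.

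Lemma~\ref{lem:hide} now gives $Q(n(2q+1),n)\ge\frac12q^n-1$. Two linear constraints isolate the largest class, so that $V(n(q+1)+2,n)\ge q^{n-1}/n$. Together with Theorems~\ref{thm:hull} and~\ref{thm:oracle}, this shows that for every fixed $n$,
\[
Q(m,n)=\Theta(m^n),\qquad V(m,n)=\Theta(m^{n-1}).
\]
The corresponding number of vertices for linear constraints is $\Theta(m^{\lfloor n/2\rfloor})$.

\section{Concluding Remarks}\label{sec:end}

The binomial coefficient that arises in the enumeration of active sets has been shown to belong to the RCP problem itself. Enumeration with the least-norm rule solves every bounded instance, and its worst-case exponent cannot be improved, either in the oracle model or, under SETH, for explicit constraints. These are worst-case statements, and they leave room for the large savings that fathoming and domain reduction achieve on particular problems \cite{Bunin}.

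Two questions remain open. The first is whether the quasi-polynomial factor in Theorem~\ref{thm:main} can be made polynomial. The present argument loses a power of $m$ at every level of every block, and gives nothing when $\min\{n,m-n\}$ is at most $\log^2m$. The second concerns narrower classes of constraints. The gluing in Lemma~\ref{lem:subst} relies on the closure of concave functions under minima, which concave quadratic functions lack. Whether enumeration can be beaten exponentially for quadratic constraints is not decided by the results given here.

\end{document}
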